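# Precise Regret of Bayesian Prediction under Log-loss via Randomized Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sequential probability assignment by a Bayesian learner, which fixes a prior on functions of the feature and predicts with the posterior mean. For every class of experts and every horizon $T$, we determine up to universal constants the smallest regret that any prior can achieve. It is $\inf_\alpha\{\alpha T+\mathcal E(\alpha)\}$, where $\mathcal E(\alpha)$ is the information cost of a randomized cover whose bias and mean squared Hellinger error are at most $\alpha$. Dropping the bias condition gives the answer for well-specified labels. The formulas lose no logarithms, need no assumptions on the class, and are attained by a truncated Bayesian algorithm. When the worst-case regret is polylogarithmic, $\mathcal E$ also determines its leading constant.

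As consequences, smooth link functions increase the Bayesian regret by at most a constant factor, and every class that some prior learns is learned by Gaussian process priors. We also find the exact Bayesian rates for logistic regression over Schatten $p$-balls with $1<p<2$. They are $T^{1/p}$ for arbitrary labels and $T^{p/(3p-2)}$ for well-specified labels, while the minimax regret is $O(\sqrt T)$.

## 1 Introduction

In each of $T$ rounds, a learner sees a feature $x_t\in\mathcal X$, announces a probability $\hat y_t$, and observes a label $y_t\in\{0,1\}$. It pays $-\log \hat y_t$ if $y_t=1$ and $-\log(1-\hat y_t)$ otherwise. Its regret is its total loss minus that of the best expert in a nonempty class $\mathcal H\subset[0,1]^{\mathcal X}$. For a sample $S=((x_t,y_t))_t$ of length $|S|$, write
$$P_h(S)=\prod_t h(x_t)^{y_t}(1-h(x_t))^{1-y_t}.$$

**Minimax Regret:** Let $r^a_T(\mathcal H)$ be the smallest regret that can be guaranteed against adversarial features and labels. Wu, Heidari, Grama and Szpankowski [1] ran a Bayesian algorithm on a smoothly truncated global sequential $\alpha$-cover $\mathcal G_\alpha$ and proved
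$$r^a_T(\mathcal H)\le\inf_\alpha\{2\alpha T+\log|\mathcal G_\alpha|\}.\tag{1}$$
They observed that (1) has no converse. On the Hilbert ball, the classes $(1+\langle w,x\rangle)/2$ and $|\langle w,x\rangle|$ have comparable entropies, but their regrets are about $T^{1/2}$ and $T^{2/3}$. They asked for a complexity measure that sees the difference.

**Bayesian Regret:** A *prior* $\mu$ is the law of a random function $g:\mathcal X\to[0,1]$. It may depend on $\mathcal H$ and $T$ and need not be supported on $\mathcal H$, but it is chosen before the features are seen. The posterior mean has total loss $-\log P_\mu(S)$, where $P_\mu(S)=\mathbb E_\mu P_g(S)$. The best pointwise and average regrets of a Bayesian are therefore
$$b_T(\mathcal H)=\inf_\mu\sup_{h\in\mathcal H,\ |S|=T}\log\frac{P_h(S)}{P_\mu(S)},\qquad 
\bar b_T(\mathcal H)=\inf_\mu\sup_{h\in\mathcal H,\ x^T}D\big(P_h(\cdot\mid x^T)\,\big\|\,P_\mu(\cdot\mid x^T)\big),$$
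where $D$ is the Kullback–Leibler divergence. Clearly $\max\{r^a_T,\bar b_T\}\le b_T\le T\log2$.

It matters that $g$ is an ordinary function. If it could depend on past features, as the members of $\mathcal G_\alpha$ do, then every predictor would be a mixture. Our goal is to determine what Bayesian inference in the usual sense achieves on an arbitrary class.

**Mixtures in Information Theory.** Without features, the minimax average regret is attained by mixtures [6], and it is governed by metric entropy under regularity conditions [7, 8]. For smooth parametric families, modified Jeffreys mixtures also attain the minimax pointwise regret [9]. Mixtures supported on the class itself can be suboptimal for larger classes [10, 11]. These results do not identify the best prior when one prior must serve every feature sequence.

**Main Contributions.** Theorem 1 shows that a bound of the form (1) becomes an equivalence for $b_T$, for every class, once the cover is randomized. The cover may fluctuate around an expert by about $\sqrt\alpha$ in Hellinger distance, provided that its mean is within $\alpha$. Without the condition on the mean, the same formula gives $\bar b_T$. For a Bayesian, the difference between adversarial and well-specified labels is thus the cost of removing bias.

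The main step is the converse, which extracts a cover from an arbitrary prior by testing it on Poisson collections of blocks of varying length. Table 1 lists the consequences. The last row also uses a new data processing inequality for Wishart matrices (Lemma 6).

**Table 1: Summary of results**

| Class | Result | Reference |
|---|---|---|
| Any | $1+b_T\asymp1+\inf_\alpha\{\alpha T+\mathcal E(\alpha)\}$, and likewise for $\bar b_T$ with $\bar{\mathcal E}$ | Theorem 1 |
| Any | $b_T\sim\lambda\log^\kappa T$ iff $\mathcal E(\alpha)\sim\lambda\log^\kappa(1/\alpha)$ | Corollary 1 |
| $\bar b_T=O(T^\gamma)$, $0<\gamma<1/2$ | $b_T=O(T^\gamma)$ | Corollary 2 |
| $f\circ\mathcal H$, $f$ smooth | $b_T(f\circ\mathcal H)=O(b_T(\mathcal H)+1)$ | Theorem 2 |
| Any | some prior learns iff Gaussian process priors do | Theorem 3 |
| Schatten $p$-ball, $1\le p\le2$ | $b_T\asymp T^{1/p}$, $\bar b_T\asymp T^{p/(3p-2)}$ | Theorem 4 |

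**Related Work.** Entropy bounds on $r^a_T$ appear in [1, 2, 3], and [4] expresses it as a contextual Shtarkov sum. Square-root entropy determines it up to logarithmic factors in the Donsker regime [5]. Our upper bounds combine the smooth truncation of [1] with the variational argument of Kakade and Ng [12]. Covers by measures were used for online learning in [13], without a bias condition.

The closest results concern $\{0,1\}$-valued classes. There $b_T$ is the logarithm of the fractional chromatic number studied by Alon, Moran, Schefler and Yehudayoff [14]. That number is tied to pure differential privacy [14, 15] and to one-way communication [16]. Together, [14] and [16] already imply that priors can fail on online learnable classes. These arguments concern deterministic, realizable labels, where the trade-off between bias and variance does not arise.

The passage from a randomized cover to a Hilbert factorization in Theorem 3 follows Linial and Shraibman [17]. The case $p=1$ of Theorem 4 is akin to the separation of quantum from classical one-way communication [18], and our proof shares its use of low-degree moment bounds. The communication cost of inner products in symmetric norms is studied in [19].

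## 2 Problem Formulation and Preliminaries

Formally, a prior is a probability space $(\Omega,\mu)$ with a $[0,1]$-valued random variable $g(x)$ for each $x\in\mathcal X$. Samples with $P_h(S)=0$ are ignored in the definition of $b_T$. A regret bound for $\mu$ at horizon $T$ holds at all shorter horizons, by summing out the last labels.

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. The squared Hellinger distance is
$$\Delta(u,a)=(\sqrt u-\sqrt a)^2+(\sqrt{1-u}-\sqrt{1-a})^2.$$
We use the elementary bounds
$$(u-a)^2\le\Delta(u,a)\le2|u-a|,\qquad\text{and, for }a\le\tfrac12,\quad \frac{(u-a)^2}{2(u+a)}\le\Delta(u,a)\le\frac{4(u-a)^2}{u+a}.\tag{2}$$

**Lower Bounds.** The next lemma turns a family of exponential moment bounds into a single change of measure. It is proved in Appendix A.

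**Lemma 1.** *Let $\mathcal U$ be a set of bounded measurable functions on $\Omega$ that contains $0$. Suppose that $\mathbb E_\mu e^u\ge e^{-B}$ for every $u$ in its convex hull. Then some probability measure $\rho$ satisfies $D(\rho\|\mu)\le B$ and $\mathbb E_\rho u\ge-B$ for all $u\in\mathcal U$.*

**Upper Bounds.** We use the Gibbs inequality $\log\mathbb E_\mu e^u\ge\mathbb E_\rho u-D(\rho\|\mu)$, mostly in the following form [12].

**Lemma 2.** *For every probability measure $\rho$ on $\Omega$ and every sample $S$,*
$$-\log P_\mu(S)\le D(\rho\|\mu)-\mathbb E_\rho\log P_g(S).$$

## 3 Main Results

**Definition 1 (Randomized covers).** A prior $\mu$ is a *randomized $\alpha$-cover of $\mathcal H$ of cost $I$* if for each $h\in\mathcal H$ there is a probability measure $\rho_h$ with $D(\rho_h\|\mu)\le I$ and
$$\mathbb E_{\rho_h}\Delta(g(x),h(x))\le\alpha\quad\text{for all }x\in\mathcal X.$$
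It is a *low-bias $\alpha$-cover* if in addition
$$|\mathbb E_{\rho_h}g(x)-h(x)|\le\alpha\quad\text{for all }x\in\mathcal X.$$
The infimal costs of these two kinds of cover are $\bar{\mathcal E}(\alpha)$ and $\mathcal E(\alpha)$, respectively.

The definition involves neither labels nor a horizon, and it is checked one feature at a time. By (2), a randomized $\alpha$-cover has bias at most $\sqrt\alpha$.

### General Results

**Theorem 1.** *For every class $\mathcal H$, every $T\ge1$ and every $\alpha>0$,*
$$b_T\le2\mathcal E(\alpha)+20\alpha T,\qquad \bar b_T\le2\bar{\mathcal E}(\alpha)+44\alpha T.\tag{3}$$
*Conversely, with $B=b_T+1$ and $\bar B=\bar b_T+1$,*
$$\mathcal E(CB/T)\le B,\qquad\bar{\mathcal E}(C\bar B/T)\le3\bar B.\tag{4}$$
*Hence*
$$1+b_T\asymp1+\inf_{\alpha>0}\{\alpha T+\mathcal E(\alpha)\},\qquad1+\bar b_T\asymp1+\inf_{\alpha>0}\{\alpha T+\bar{\mathcal E}(\alpha)\}.$$

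The upper bounds are attained by the following algorithm.

> **Algorithm 1: Averaged and truncated Bayesian predictor**
>
> **Input:** a cover $\mu$, a number of copies $m\in\{1,2\}$, and $\tau>0$.
> 1. Let the prior be the law of $\tilde g=(\bar g+\tau)/(1+2\tau)$, where $\bar g$ is the average of $m$ independent draws from $\mu$.
> 2. In round $t$, predict the posterior mean of $\tilde g(x_t)$.

Averaging two copies avoids the factor $\log(1/\alpha)$ that truncation alone would lose. The proof of Theorem 1 rests on three lemmas, established in Appendices B and C.

**Lemma 3.** *Run Algorithm 1 with $m=2$ and $\tau=10\alpha$ on a randomized $\alpha$-cover of cost $I$. Its average regret is at most $2I+44\alpha T$. If the cover has low bias, its pointwise regret is at most $2I+20\alpha T$.*

*For a low-bias cover, the choice $m=1$ and $\tau=\alpha(6+4\log(1+1/\alpha))$ gives pointwise regret at most $I+2\tau T$.*

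**Lemma 4.** *A prior with pointwise regret at most $B-\log2$ at horizon $T$ is itself a low-bias $(1024B/T)$-cover of cost $B$.*

**Lemma 5.** *Suppose that a prior has average regret at most $B-\log2$ at horizon $T$. Then the pointwise median of three independent draws from it is a randomized $(CB/T)$-cover of cost $3B$.*

*Proof of Theorem 1.* Lemma 3 gives (3). Since $\log2<1$, there are priors with pointwise regret at most $B-\log2$ and with average regret at most $\bar B-\log2$. Lemmas 4 and 5 then give (4). Substituting $\alpha=CB/T$ and $\alpha=C\bar B/T$ bounds the two infima by $(C+1)B$ and $(C+3)\bar B$. ∎

Lemma 4 and the case $m=1$ of Lemma 3 both have coefficient one on the cost. This yields exact leading constants.

**Corollary 1.** *Let $\lambda,\kappa>0$. Then $b_T\sim\lambda\log^\kappa T$ as $T\to\infty$ if and only if $\mathcal E(\alpha)\sim\lambda\log^\kappa(1/\alpha)$ as $\alpha\to0$.*

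*Proof.* The two lemmas give
$$\mathcal E\big(C(b_T+1)/T\big)-1\le b_T\le\mathcal E\big(1/(T\log T)\big)+O(1).$$
Under either hypothesis $b_T$ is polylogarithmic, so both arguments of $\mathcal E$ are $T^{-1+o(1)}$. The claim follows because $\mathcal E$ is monotone. ∎

When the cost grows slowly enough, bias can be removed at the price of a constant factor. This gives the next result, proved in Appendix D. Theorem 4 shows that it fails for every $\gamma\in(1/2,1)$.

**Corollary 2.** *If $\bar b_T=O(T^\gamma)$ with $0<\gamma<1/2$, then $b_T=O(T^\gamma)$.*

### Link Functions

Because Definition 1 is checked one feature at a time, it behaves well under composition. The links below may take the values $0$ and $1$.

**Theorem 2.** *If $f:[0,1]\to[0,1]$ is $L$-Lipschitz, then $\mathcal E_{f\circ\mathcal H}(2L\sqrt\alpha)\le\mathcal E_{\mathcal H}(\alpha)$. If $f'$ is also $L$-Lipschitz, then $\mathcal E_{f\circ\mathcal H}(5L\alpha)\le\mathcal E_{\mathcal H}(\alpha)$, and so*
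$$b_T(f\circ\mathcal H)\le C(1+L)\,(b_T(\mathcal H)+1).$$

*Proof.* We use the cover $f\circ g$. By (2), $\mathbb E|f(g)-f(h)|\le L\sqrt\alpha$ at every feature, and (2) again gives the first claim.

In the smooth case, Taylor's theorem bounds the bias by $L\alpha+L\alpha/2$. For the Hellinger error, move from $u$ in the descent direction of $f$ by $t=|f'(u)|u(1-u)/L$. The new point lies in $[0,1]$, so
$$0\le f(u)-t|f'(u)|+Lt^2/2\le f(u)-t|f'(u)|/2.$$
Thus $u(1-u)f'(u)^2\le2Lf(u)$, and the same holds with $1-f$ in place of $f$. Writing $u=\sin^2s$ with $s\in[0,\pi/2]$, we see that $\sqrt f$ and $\sqrt{1-f}$ are $\sqrt{2L}$-Lipschitz in $s$. Since $\Delta(\sin^2s,\sin^2s')=4\sin^2\frac{s-s'}2\ge\frac8{\pi^2}(s-s')^2$, it follows that $\Delta(f(u),f(a))\le5L\,\Delta(u,a)$. Theorem 1 gives the regret bound. ∎

**Example 1.** Let $h_w(x)=(1+\langle w,x\rangle)/2$ on the unit ball of a Hilbert space. After adding two coordinates, we may assume that $w$ and $x$ are unit vectors. Then $h_w(x)=\cos^2(\vartheta/2)$, where $\vartheta$ is their angle.

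Draw $m$ independent isonormal Gaussian processes $Z_i$ and $m$ uniform signs $s_i$, and set
$$g(x)=\cos^2(\hat\vartheta/2),\qquad\hat\vartheta=\frac\pi m\,\#\{i:\operatorname{sign}Z_i(x)\ne s_i\}.$$
Let $\rho_w$ condition on $s_i=\operatorname{sign}Z_i(w)$ for all $i$, at cost $m\log2$. By the random hyperplane identity [22], $\hat\vartheta$ then has mean $\vartheta$ and variance at most $\pi^2/(4m)$. The bias and the mean of $\Delta$ are both at most $\pi^2/(16m)$. Hence $\mathcal E(\alpha)=O(1/\alpha)$.

Theorems 1 and 2 now give $b_T=O(\sqrt T)$ for every smooth link of $\langle w,x\rangle$, and $b_T=O(T^{2/3})$ for every Lipschitz link. For $|\langle w,x\rangle|$ in dimension at least $T$, the lower bound of [1, Theorem 6] shows that
$$r^a_T\asymp b_T\asymp T^{2/3}.$$
So $\mathcal E$ separates the two classes singled out in [1], and the logarithmic gap left there is closed.

### Classes That a Bayesian Can Learn

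By a *Gaussian process prior* we mean a centered Gaussian process on $\mathcal X$, clipped to $[0,1]$ and then truncated as in Algorithm 1 with $m=1$.

**Theorem 3.** *For every class $\mathcal H$, the following are equivalent.*

1. *$\liminf_T\bar b_T/T=0$.*
2. *$\mathcal E(\alpha)<\infty$ for all $\alpha>0$.*
3. *For every $\varepsilon>0$ there are bounded maps $\Phi$ on $\mathcal H$ and $\Psi$ on $\mathcal X$, with values in a Hilbert space, such that $|h(x)-\langle\Phi(h),\Psi(x)\rangle|\le\varepsilon$ for all $h,x$.*
4. *Gaussian process priors, one for each horizon, achieve pointwise regret $o(T)$.*

*Proof.* (1⇒2) By (4), $\bar{\mathcal E}$ is finite at every scale. Moreover $\mathcal E(\alpha)\le\bar{\mathcal E}(\alpha^2)$ for $\alpha\le1$.

(2⇒3) Take a low-bias $(\varepsilon/2)$-cover of cost $I$, and let $F=d\rho_h/d\mu$. Since $\mathbb E_\mu F\log_+F\le I+1$, we have $\rho_h(F>e^M)\le\varepsilon/2$ for $M=2(I+1)/\varepsilon$. In $L_2(\mu)$, take $\Phi(h)=F\mathbf 1\{F\le e^M\}$ and $\Psi(x)=g(x)$.

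(3⇒4) Normalize so that $\|\Psi\|\le1$ and $\|\Phi\|\le R$. Let $g(x)$ be $\varepsilon Z(\Psi(x))$ clipped to $[0,1]$, where $Z$ is isonormal. Shifting $Z$ by $\Phi(h)/\varepsilon$ costs at most $R^2/(2\varepsilon^2)$ and gives $\mathbb E|g(x)-h(x)|\le2\varepsilon$. This is a low-bias $4\varepsilon$-cover. By Lemma 3 the regret is at most $R^2/(2\varepsilon^2)+O(T\varepsilon\log(1/\varepsilon))$. Let $\varepsilon\to0$ slowly with $T$.

(4⇒1) This follows from $\bar b_T\le b_T$. ∎

### Large Growth: Matrix Features

Let $\|\cdot\|_p$ be the Schatten norm on $\mathbb R^{n\times n}$, let $1/p+1/q=1$, and let $\sigma(z)=1/(1+e^{-z})$. On the features $\{X:\|X\|_q\le1\}$, consider the logistic class
$$\mathcal S_p^n=\{X\mapsto\sigma(\langle W,X\rangle):\|W\|_p\le1\}.$$
For $1<p\le2$, mirror descent gives $r^a_T\lesssim\sqrt{T/(p-1)}$ in every dimension. For $p=1$ it gives $r^a_T\lesssim\sqrt{T\log(en)}$ [23].

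**Theorem 4.** *For all $1\le p\le2$, $T\ge1$ and $n\ge T^3$,*
$$b_T(\mathcal S_p^n)\asymp T^{1/p},\qquad\bar b_T(\mathcal S_p^n)\asymp T^{p/(3p-2)}.$$
*The upper bounds hold for every $n$.*

For $1<p<2$, the regret of every prior on correctly specified labels is thus polynomially larger than that of mirror descent on adversarial labels.

The proof is in Appendix E. Its main ingredient, proved in Appendix F, says that information about a $1/K$ fraction of the summands of a Wishart matrix is diluted by a factor $K$ in the sum.

**Lemma 6.** *Let $K$ be a sufficiently large integer, $r=K^2$ and $n=K^3$. Let $\mathbf G$ be an $N\times n$ standard Gaussian matrix, with $N$ arbitrary. Let $G$ consist of its first $r$ columns, and let $\Sigma=\mathbf G\mathbf G^\top$. Every $F=F(G)\ge0$ with $\mathbb EF=1$ satisfies*
$$\mathbb E\Big(\sqrt{\mathbb E[F\mid\Sigma]}-1\Big)^2\le\frac{C\,(\mathbb EF\log F+1)}K.$$

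## 4 Conclusion

Randomized covers determine the regret of the best prior on every class, for both adversarial and well-specified labels. The characterization concerns Bayesian prediction, and Theorem 4 shows that it can differ from the unrestricted minimax regret. We do not know whether a sequential version of Definition 1 determines $r^a_T$ up to constants. Extending Theorem 1 to large label alphabets, with constants independent of their size, also remains open.

## A Proof of Lemma 1

First let $\mathcal U$ be finite. Let $v$ minimize $\log\mathbb E_\mu e^v$ over its convex hull, and set $d\rho=e^vd\mu/\mathbb E_\mu e^v$. The derivative of the objective toward any $u\in\mathcal U$ is nonnegative, so
$$\mathbb E_\rho u\ge\mathbb E_\rho v=D(\rho\|\mu)+\log\mathbb E_\mu e^v\ge D(\rho\|\mu)-B.$$
This gives $\mathbb E_\rho u\ge-B$. Taking $u=0$ gives $D(\rho\|\mu)\le B$.

In general, the densities $F$ with $\mathbb E_\mu F\log F\le B$ form a convex, closed, uniformly integrable subset of $L_1(\mu)$. By the Dunford–Pettis theorem it is weakly compact. Each constraint $\mathbb E_\mu Fu\ge-B$ is weakly closed, and any finitely many can be met. Hence all can be met. ∎

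## B Proof of Lemma 3

Fix $h$ and $x$, and take expectations under $\rho_h^{\otimes m}$, which has cost $mI$. For a label $y$, let $a_y$, $G_{i,y}$ and $\tilde g_y$ be the probabilities assigned to it by $h$, by the $i$th copy and by $\tilde g$. Put
$$V_{i,y}=\frac{G_{i,y}+\tau}{a_y+\tau},\qquad V_y=\frac1m\sum_iV_{i,y},\qquad\epsilon_y=\frac\alpha{a_y+\tau},\qquad\theta_y=\frac\tau{a_y+\tau}.$$
We drop the index $y$ for the moment. Adding $\tau$ to two numbers decreases the distance between their square roots, so $\mathbb E(\sqrt{V_i}-1)^2\le\epsilon$. By convexity the same holds for $V$. Also $V\ge\theta$, and Markov's inequality gives $\Pr(V_i<1/4)\le4\epsilon$.

Let $\psi(v)=v-1-\log v$. From $\log\sqrt v\ge1-1/\sqrt v$ we get
$$\psi(v)\le(1+2/\sqrt v)(\sqrt v-1)^2.$$
On $[\theta,1]$ we also have $\psi\le\log(1/\theta)$.

**Case $m=2$.** If $V<1/8$, then both $V_i<1/4$, which has probability at most $16\epsilon^2$. Since $\theta=10\epsilon$,
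$$\mathbb E\psi(V)\le7\epsilon+16\epsilon^2/\theta\le\theta-\epsilon.$$

**Case $m=1$.** Splitting at $1/4$ and using $1/\theta\le1+1/\alpha$,
$$\mathbb E\psi(V)\le5\epsilon+4\epsilon\log(1+1/\alpha)=\theta-\epsilon.$$

In both cases, for $a_y>0$,
$$\mathbb E\log\frac{a_y}{\tilde g_y}=\log(1+2\tau)+\log(1-\theta_y)-\mathbb E\log V_y\le2\tau-\epsilon_y-\mathbb E(V_y-1).\tag{5}$$
For a low-bias cover, $\mathbb E(V_y-1)\ge-\epsilon_y$, so (5) is at most $2\tau$. Lemma 2 gives both pointwise bounds.

For the average bound, let $m=2$ and average (5) with weights $a_y$. Since $\sum_y(a_y+\tau)(V_y-1)=0$, the result is at most $2\tau+\tau\sum_y\mathbb E(V_y-1)$. Finally $\mathbb EV_y\le2+2\epsilon_y\le2.2$, so this is at most $4.4\tau=44\alpha$. Apply Lemma 2 and take the expectation over the labels. ∎

## C Proofs of Lemma 4 and Lemma 5

Fix $h\in\mathcal H$ throughout.

### Proof of Lemma 4

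**Step 1: one measure for samples of all lengths.** For each nonempty sample $S$ with $P_h(S)>0$, of any length, define the bounded functions
$$\Lambda_S=\frac{P_g(S)}{P_h(S)},\qquad u_S=\frac T{2|S|}(\Lambda_S-1).$$
Take finitely many weights $w_S\ge0$ with sum at most one. Let $N_S$ be independent Poisson variables with means $Tw_S/(2|S|)$. Then
$$\exp\Big(\sum_Sw_Su_S\Big)=\mathbb E_N\prod_S\Lambda_S^{N_S}.$$
The product is the likelihood ratio of the sample made of $N_S$ copies of each $S$. That sample has expected length at most $T/2$, so its length is at most $T$ with probability at least $1/2$. On this event, the regret bound says that the $\mu$-mean of the product is at least $2e^{-B}$. Hence $\mathbb E_\mu\exp(\sum_Sw_Su_S)\ge e^{-B}$.

Put $\delta=2B/T$. Lemma 1 gives a measure $\rho$ with $D(\rho\|\mu)\le B$ and
$$\mathbb E_\rho P_g(S)\ge(1-\delta|S|)\,P_h(S)\quad\text{for every sample }S.\tag{6}$$

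**Step 2: bias.** Fix $x$, and write $a=h(x)$ and $G=g(x)$. The two samples of length one at $x$ give $|\mathbb E_\rho G-a|\le\delta$.

**Step 3: Hellinger error.** By symmetry, assume $a\le1/2$. If $a=0$, then (2) gives $\mathbb E_\rho\Delta(G,a)\le2\delta$. Otherwise let $k=\lfloor1/(2a)\rfloor+1\ge2$. Summing (6) over all nonzero label strings on $k$ copies of $x$ yields
$$\mathbb E_\rho(1-G)^k\le(1-a)^k+k\delta.$$
Together with Step 2, this shows that the convex function
$$R(u)=(1-u)^k-(1-a)^k+k(1-a)^{k-1}(u-a)$$
satisfies $\mathbb E_\rho R(G)\le2k\delta$.

We have $R(a)=R'(a)=0$ and $k-1\ge1/(4a)$. For $0\le s\le3a/2$, Bernoulli's inequality gives $(1-s)^{k-2}\ge1/4$, so $R''(s)\ge k/(16a)$. Therefore $R(u)\ge k(u-a)^2/(32a)$ for $u\le3a/2$. For larger $u$,
$$R(u)\ge\frac k{16a}\int_a^{3a/2}(u-s)\,ds\ge\frac{k(u-a)}{64}.$$
In both cases (2) gives $\Delta(u,a)\le256R(u)/k$. Thus $\mathbb E_\rho\Delta(G,a)\le512\delta=1024B/T$. ∎

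### Proof of Lemma 5

**Step 1: one measure for all tests.** A test $j=(x,k,E)$ consists of a feature, a length $k\ge1$ and an event $E\subset\{0,1\}^k$. Let $\pi_j(g)$ be the probability of $E$ under $k$ independent $\mathrm{Bernoulli}(g(x))$ labels, and set
$$u_j=\frac T{2k}\Big(2\pi_j(h)-\frac12\pi_j(g)\Big).$$
Take finitely many weights $w_j\ge0$ with sum at most one, and independent Poisson variables $N_j$ with means $\lambda_j=Tw_j/(2k_j)$. Form a design with $N_j$ blocks of type $j$. Let $Y$ count the blocks whose labels fall in their event.

The event $A$ that the design has length at most $T$ has probability at least $1/2$. On $A$, the Gibbs inequality applied to the two label distributions gives
$$\mathbb E_\mu\prod_j\Big(1-\frac{\pi_j(g)}2\Big)^{N_j}\ge\mathbb E_{P_\mu}e^{-Y}\ge2e^{-B}\exp\Big(-\sum_jN_j\pi_j(h)\Big).$$
Average over $N$, using Jensen's inequality conditionally on $A$ and the bound $\mathbb E[N_j\mid A]\le2\lambda_j$. The result is $\mathbb E_\mu\exp(\sum_jw_ju_j)\ge e^{-B}$.

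Put $\delta=B/T$. Lemma 1 gives a measure $\rho$ with $D(\rho\|\mu)\le B$ and
$$\mathbb E_\rho\pi_j(g)\le4\pi_j(h)+4k\delta\quad\text{for every test }j=(x,k,E).\tag{7}$$

**Step 2: tails.** Fix $x$, and write $a=h(x)$ and $G=g(x)$. Divergence dominates $\Delta$, so by Chernoff's bound the mean $\bar y$ of $k$ $\mathrm{Bernoulli}(u)$ labels satisfies $\Pr(\Delta(\bar y,u)>t)\le2e^{-kt}$. Apply (7) to $E=\{\Delta(\bar y,a)>t/4\}$. The triangle inequality for $\sqrt\Delta$ gives
$$\rho(\Delta(G,a)>t)\le10e^{-kt/4}+4k\delta.$$
Let $t=z\delta$ with $z\ge1$. We may assume $t\le2$, since $\Delta\le2$. The choice $k=\lceil z^{1/3}/t\rceil\le3z^{1/3}/t$ then gives
$$\rho(\Delta(G,a)>z\delta)\le Cz^{-2/3}.$$
If the median of three draws has error above $z\delta$, so do at least two of the draws. Under $\rho^{\otimes3}$ this has probability at most $3C^2z^{-4/3}$. Integrating over $z$ bounds the mean error of the median by a constant times $\delta$. The cost is at most $3B$. ∎

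## D Proof of Corollary 2

We adapt the randomized telescoping of Rhee and Glynn [21]. By (4), $\bar{\mathcal E}(\alpha)=O(\alpha^{-s})$ with $s=\gamma/(1-\gamma)<1$. Fix $\alpha<1$, put $\alpha_k=4^{-k}\alpha$, and choose $L$ with $\sqrt{\alpha_L}\le\alpha$.

Let $g_k$ and $g_k'$ be draws from a randomized $\alpha_k$-cover of cost $O(\alpha_k^{-s})$. Let $\xi_k$ be Bernoulli with mean $\pi_k=2^{-k(1+s)}$. Take all of these independent, and let the new cover be
$$G=g_0+\sum_{k=1}^L\frac{\xi_k}{\pi_k}(g_k-g'_{k-1}),\quad\text{clipped to }[0,1].$$
Given $h$, change the law of $g_0$ to the corresponding $\rho_h$. Do the same for $g_k$ and $g'_{k-1}$ only when $\xi_k=1$. The cost is $O(\sum_{k\ge0}\pi_k\alpha_k^{-s})=O(\alpha^{-s})$. The means telescope, so before clipping the bias is at most $\sqrt{\alpha_L}\le\alpha$.

Fix $x$, and by symmetry assume $a=h(x)\le1/2$. Let $\nu(t)=t^2/(a+|t|)$, with $\nu(0)=0$. By (2), $\nu(u-a)\asymp\Delta(u,a)$ on $[0,1]$. The function $\sqrt\nu$ is subadditive, and $\nu(t/\pi)\le\nu(t)/\pi^2$ for $\pi\le1$. Minkowski's inequality gives
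$$\sqrt{\mathbb E\,\nu(G-a)}\lesssim\sum_{k\ge0}\sqrt{\alpha_k/\pi_k}=O(\sqrt\alpha).$$
Clipping does not increase $\nu(G-a)$. It acts only when $|G-a|>a$, so it moves $G$ by at most $2\nu(G-a)$ and adds $O(\alpha)$ to the bias. Hence $\mathcal E(\alpha)=O(\alpha^{-s})$, and (3) gives $b_T=O(T^\gamma)$. ∎

## E Proof of Theorem 4

### Upper bounds

The case $p=1$ follows from $b_T\le T\log2$. For $p>1$ we use an explicit form of an interpolation phenomenon studied in [20].

**Lemma 7.** *Let $1<p\le2$, $\kappa=1/p-1/2$ and $K\ge1$. There are Hilbert-valued maps on the two unit balls with $\|\Phi(W)\|\le K^\kappa$, $\|\Psi(X)\|\le1$ and*
$$|\langle W,X\rangle-\langle\Phi(W),\Psi(X)\rangle|\le K^{-1/q}.$$

*Proof.* Write the singular value decompositions as $W=\sum_is_i^{1/p}u_iv_i^\top$ and $X=\sum_jt_j^{1/q}a_jb_j^\top$, with $s_i,t_j>0$, $\sum_is_i\le1$ and $\sum_jt_j\le1$. Put $c_{ij}=\langle u_i,a_j\rangle\langle v_i,b_j\rangle$. Then $\sum_j|c_{ij}|\le1$ and
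$$\langle W,X\rangle=\sum_{i,j}c_{ij}\sqrt{s_it_j}\,(s_i/t_j)^\kappa.$$
The kernel $e^{-\kappa|z-z'|}$ is positive semidefinite, so it equals $\langle e(z),e(z')\rangle$ for some unit vectors $e(z)$. Set
$$\Phi(W)=K^\kappa\sum_i\sqrt{s_i}\,u_i\otimes v_i\otimes e(\log(s_i/K)),\qquad\Psi(X)=\sum_j\sqrt{t_j}\,a_j\otimes b_j\otimes e(\log t_j).$$
The norm bounds follow from orthogonality. The $(i,j)$ term of $\langle\Phi,\Psi\rangle$ equals that of $\langle W,X\rangle$ when $s_i\le Kt_j$. Otherwise it has the same sign and no larger magnitude, so the difference is at most $|c_{ij}|s_i^{1/p}t_j^{1/q}\le|c_{ij}|s_iK^{-1/q}$. Summing over $i,j$ proves the claim. ∎

Use the prior $g(X)=\sigma(sZ(\Psi(X)))$, with $Z$ isonormal, and let $\rho$ shift $Z$ by $\Phi(W)/s$. As a function of the logit, the loss has first derivative at most $1$ in absolute value and second derivative at most $1/4$. Lemma 2 bounds the pointwise regret by
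$$\frac{K^{2\kappa}}{2s^2}+\frac{Ts^2}8+TK^{-1/q}.$$
For well-specified labels, the first derivative at the true logit has mean zero, so the last term can be replaced by $TK^{-2/q}/8$. Take $s^2=2K^\kappa/\sqrt T$. The choices $K=T$ and $K=T^{q/(q+2)}=T^{p/(3p-2)}$ give the two upper bounds.

### Lower bounds

**Lemma 8.** *Let $K$ be a sufficiently large integer, let $n\ge K^3$, and let $\eta=\sigma(K^{-1/q}/81)-1/2\asymp K^{-1/q}$. Suppose that a randomized $\alpha$-cover of $\mathcal S_p^n$ has cost $I$ and bias at most $\eta/5$ everywhere. Then*
$$I+1\gtrsim\frac{K\eta^2}{\alpha+\eta^2}.$$

*Proof.* By padding with zeros, assume $n=K^3$, and let $r=K^2$. Let $\mathbf U,\mathbf V$ be independent $n\times n$ standard Gaussian matrices with columns $u_a,v_a$. Let $U,V$ consist of their first $r$ columns. Stack $\mathbf U$ on $\mathbf V$ to form the matrix $\mathbf G$ of Lemma 6, and set
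$$W=\frac{UV^\top}{9nr^{1/p}},\qquad X=\frac{\mathbf U\mathbf V^\top}{9n^{1+1/q}}.$$
Then $W$ is a function of $G$ and $X$ is a function of $\Sigma$. Both lie in their unit balls when $\mathbf U$ and $\mathbf V$ have operator norm at most $3\sqrt n$, which fails with probability at most $2e^{-n/2}$ [26]. Moreover,
$$\langle W,X\rangle=\frac{K^{-1/q}}{81}\,\xi,\qquad\xi=\frac1{rn^2}\sum_{a\le r,\ b\le n}\langle u_a,u_b\rangle\langle v_a,v_b\rangle.$$
The terms with $a=b$ contribute mean $1$ and variance $O(1/(rn))$ to $\xi$. The other summands are centered, have variance $n^2$, and are uncorrelated for distinct unordered pairs. Hence $\mathbb E(\xi-1)^2=O(1/(rn))$. If $X$ is replaced by an independent copy $X'$, the corresponding factor has second moment $1/(rn)$.

Round $W,X,X'$ to finite $(1/n)$-nets of the unit balls, sending matrices outside the balls to zero. Call the results $\hat W,\hat X,\hat X'$, and let $h$ be the expert with parameter $\hat W$. Since $\eta\gtrsim1/K$, for all large $K$ and uniformly in $p$,
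$$\|h(\hat X)-\tfrac12-\eta\|_{L_2}\le\frac\eta{100},\qquad\|h(\hat X')-\tfrac12\|_{L_2}\le\frac\eta{100}.\tag{8}$$

Given these matrices, draw $\omega\in\Omega$ from $\rho_h$. Let $\mathsf P$ be the law of $(\omega,X)$. Let $\mathsf Q$ be the law of $(\omega,X')$, which is the product of the marginals of $\mathsf P$. The mutual information between $\omega$ and $G$ is at most $\mathbb ED(\rho_h\|\mu)\le I$. Apply Lemma 6 to the conditional density of $G$ given $\omega$, and average over $\omega$. This gives
$$\mathsf H^2:=\int\big(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q}\big)^2\le\frac{C(I+1)}K.$$

Let $\phi=g(\hat X)-1/2$. By (8) and the bias assumption, $\mathbb E_{\mathsf P}\phi-\mathbb E_{\mathsf Q}\phi\ge\eta/2$. By (8) and (2), $\phi$ has second moment at most $2\alpha+3\eta^2$ under both laws. The Cauchy–Schwarz inequality gives
$$\frac{\eta^2}4\le2\mathsf H^2\big(\mathbb E_{\mathsf P}\phi^2+\mathbb E_{\mathsf Q}\phi^2\big)\lesssim\frac{(I+1)(\alpha+\eta^2)}K.\qquad∎$$

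The class contains two experts with values $\sigma(\pm1)$ at one feature, so $b_T\ge\bar b_T\ge\bar b_1\ge c$. It therefore suffices to bound $B=b_T+1$ and $\bar B=\bar b_T+1$ from below for large $T$.

*Pointwise regret.* Take $K=T$. Lemma 4 gives a low-bias cover of cost $B$ with $\alpha=CB/T$. Either $\alpha>\eta/5$, or Lemma 8 gives $B(B/T+\eta^2)\gtrsim T\eta^2$. In both cases $B\gtrsim\eta T\asymp T^{1/p}$.

*Average regret.* Take $K=\lfloor T^{p/(3p-2)}\rfloor$. Lemma 5 gives a cover of cost $3\bar B$ with $\alpha=C\bar B/T$ and bias at most $\sqrt\alpha$. If $\sqrt\alpha>\eta/5$, then $\bar B\gtrsim TK^{-2/q}\ge K$. Otherwise Lemma 8 gives $\bar B\gtrsim K$. ∎

## F Proof of Lemma 6

In this appendix, $\|\cdot\|_m$ is the $L_m$ norm of a random variable. We use the Wiener chaos decomposition and Wick's formula [24]. We also use the first fundamental theorem for $O(n)$ [25]: the invariant tensors in $(\mathbb R^n)^{\otimes j}$ are spanned by products of Kronecker deltas over pairings of the $j$ indices.

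Let $M=\lfloor K/100\rfloor$. Steps 1–3 prove the following claim. *If $\phi=\phi(\Sigma)$ has mean zero and $\|\phi\|_2\le1$, then $\mathbb E[\phi\mid G]=\psi_1+\psi_2$, where*
$$\|\psi_1\|_{2m}\le15\sqrt{m/K}\quad(m=1,\dots,M),\qquad\|\psi_2\|_2\le e^{-K}.\tag{9}$$

**Step 1: invariant chaoses.** The function $\phi$ is invariant under $\mathbf G\mapsto\mathbf GO$ for $O\in O(n)$, and so is each of its chaos components. The odd components therefore vanish, and the component of order $2\ell$ has the form
$$\phi_{2\ell}=J_n(A):=\sum_{i,j\in[N]^\ell}A_{i_1j_1\cdots i_\ell j_\ell}\sum_{a\in[n]^\ell}{:}\prod_{s=1}^\ell\mathbf G_{i_sa_s}\mathbf G_{j_sa_s}{:}$$
where the colons denote the Wick product. Since that product is symmetric, a single pairing suffices. We may also take $A$ invariant under permuting the $\ell$ pairs of indices and under swapping the indices within a pair.

A Wick monomial that involves a column beyond the $r$th has conditional mean zero given $G$. Thus $\mathbb E[J_n(A)\mid G]=J_r(A)$.

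**Step 2: low orders.** Let $1\le\ell\le2K$ and $m\le M$. Wick's formula gives
$$\mathbb EJ_r(A)^{2m}=\sum_\gamma r^{c(\gamma)}A[\gamma].$$
Here $\gamma$ runs over the perfect matchings of the indices of $2m$ copies of $A$ that join no two indices of the same copy. The number $c(\gamma)$ counts the cycles formed by $\gamma$ together with the $2m\ell$ pairs, and $A[\gamma]$ is the full contraction along $\gamma$.

Let $|A|$ be the Euclidean norm of $A$. Contracting one copy at a time and applying Cauchy–Schwarz gives $|A[\gamma]|\le|A|^{2m}$. Next, enlarge $\sum_\gamma r^{c(\gamma)}$ to all matchings that do not join the two indices of any pair. By Wick's formula, the enlarged sum equals $\mathbb E(\chi_r^2-r)^{2m\ell}$.

For $|t|\le1/4$ we have $\mathbb Ee^{t(\chi^2_r-r)}\le e^{2rt^2}$. Combining this with $|z|^j\le(j/(et))^je^{t|z|}$ at $t=\frac14\sqrt{j/r}$ gives $\mathbb E|\chi_r^2-r|^j\le(9rj)^{j/2}$ for $2\le j\le r$. Since $2m\ell\le r$,
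$$\|J_r(A)\|_{2m}\le(18rm\ell)^{\ell/2}|A|.\tag{10}$$

In the expansion of $\mathbb EJ_n(A)^2$, exactly $2^\ell\ell!$ matchings send pairs to pairs, and each contributes $n^\ell|A|^2$. Every matching pulls the pairing of the second copy back to a pairing of the first, and each pairing arises $2^\ell\ell!$ times. Hence
$$\sum_\gamma n^{c(\gamma)}=2^\ell\ell!\,\mathbb E(\chi_n^2)^\ell=2^\ell\ell!\prod_{i<\ell}(n+2i)\le\ell!\,(2n)^\ell e^{\ell^2/n}.$$
Bounding the remaining terms in absolute value, and using $\ell^2/n\le4/K$, we obtain
$$1\ge\mathbb EJ_n(A)^2\ge(2-e^{\ell^2/n})\,\ell!\,(2n)^\ell|A|^2\ge\tfrac12\,\ell!\,(2n)^\ell|A|^2.\tag{11}$$
Since $\ell!\ge(\ell/e)^\ell$, (10) and (11) give $\|J_r(A)\|_{2m}\le\sqrt2\,(25m/K)^{\ell/2}$. Define $\psi_1=\sum_{\ell=1}^{2K}\mathbb E[\phi_{2\ell}\mid G]$. As $25m/K\le1/4$, summing over $\ell$ proves the first half of (9).

**Step 3: high orders.** Let $\phi_>=\sum_{\ell>2K}\phi_{2\ell}$ and $\psi_2=\mathbb E[\phi_>\mid G]$. Let $O$ be Haar distributed on $O(n)$, with top-left $r\times r$ corner $O_r$. Write $\psi_2^O$ for $\psi_2$ evaluated at the first $r$ columns of $\mathbf GO$. By the invariance of $\phi_>$,
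$$\|\psi_2\|_2^2=\langle\phi_>,\psi_2\rangle=\langle\phi_>,\mathbb E_O\psi_2^O\rangle\le\|\mathbb E_O\psi_2^O\|_2.$$
The arguments of $\psi_2$ and $\psi_2^O$ have cross-covariance $I_N\otimes O_r$, and $\psi_2$ contains only chaoses of order above $4K$. Therefore
$$\|\mathbb E_O\psi_2^O\|_2^2=\mathbb E_O\langle\psi_2,\psi_2^O\rangle\le\mathbb E\|O_r\|_{\rm op}^{4K}\,\|\psi_2\|_2^2.$$
The two displays give $\|\psi_2\|_2^2\le\mathbb E\|O_r\|_{\rm op}^{4K}$.

The first $r$ columns of $O$ have the law of $Y(Y^\top Y)^{-1/2}$, where $Y$ is $n\times r$ standard Gaussian. By [26], except with probability $2e^{-r/2}$, the top $r\times r$ block of $Y$ has norm at most $3\sqrt r$ and the least singular value of $Y$ is at least $\sqrt n-2\sqrt r$. In that case $\|O_r\|_{\rm op}\le3/(\sqrt K-2)\le1/2$. Hence $\|\psi_2\|_2^2\le2^{-4K}+2e^{-r/2}\le e^{-2K}$, which completes (9).

**Step 4: from moments to entropy.** Let $k=\mathbb EF\log F$, so that $\mathbb EF\log_+F\le k+1$. Write $F=F_1+F_2$ with $F_1=F\mathbf 1\{F\le e^M\}$. Then $\mathbb EF_2\le(k+1)/M$ and $|\mathbb EF_1\psi_2|\le e^{M-K}\le K^{-1/2}$.

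Put $A_1=\{F\le e\}$ and $A_m=\{e^{m-1}<F\le e^m\}$ for $m\ge2$. Let $\lambda_m=15e\sqrt{m/K}$. From (9) and $|\psi_1|\le\lambda_m+|\psi_1|^{2m}/\lambda_m^{2m-1}$,
$$\mathbb EF_1|\psi_1|\le\sum_{m=1}^M\lambda_m\big(\mathbb EF\mathbf 1_{A_m}+e^{-m}\big)\le\frac{15e}{\sqrt K}\Big(\mathbb EF\sqrt{1+\log_+F}+1\Big)\lesssim\sqrt{\frac{k+1}K}.$$

Let $f_i=\mathbb E[F_i\mid\Sigma]$. We have $\mathbb Ef_1\phi=\mathbb EF_1(\psi_1+\psi_2)$, so taking the supremum over $\phi$ gives $\operatorname{Var}f_1\lesssim(k+1)/K$. Finally, $(\sqrt{f_1+f_2}-1)^2\le2(f_1-1)^2+2f_2$ and $\mathbb Ef_1=1-\mathbb EF_2$. Therefore
$$\mathbb E\big(\sqrt{f_1+f_2}-1\big)^2\le2\operatorname{Var}f_1+4\,\mathbb EF_2\lesssim\frac{k+1}K.\qquad∎$$
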